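# Characteristic Polyhedra Without Completion: Counterexamples and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hironaka's characteristic polyhedron is obtained by coordinate changes that may converge only in the completion of the local ring. Cossart–Piltant and Cossart–Schober showed, under additional hypotheses, that coordinates in the ring itself suffice. The case of an arbitrary regular local G-ring was left open. We show that the general statement is false, already for an explicit quintic in five variables over $\mathbb F_2(a,b)$, and we determine its exact range of validity. It holds for all singularities of dimension $d$ with residue field $k$ if and only if $k$ has characteristic zero, or has characteristic $p$ with $[k:k^p]\le p$ or $d\le 2p-1$. For complete intersection cones we identify the obstruction exactly.

## 1 Introduction

**Characteristic polyhedra:** A Newton polyhedron depends on coordinates, and describes a singularity only when they are well chosen. Hironaka (1967) showed that a suitable projection of it has a smallest possible value, the characteristic polyhedron. It supplies invariants for the resolution of excellent surfaces (Cossart, Jannsen and Saito, 2020) and of arithmetical threefolds (Cossart and Piltant, 2019).

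**Non-termination:** Hironaka's procedure removes vertices one at a time and may run forever. For $f=(y+y^2-u^2)^2$, it subtracts from $y$ the successive terms of an infinite series in $u$. Yet the polynomial coordinate $z=y+y^2-u^2$ reaches the same polyhedron at once. Since centers of blow-ups must be defined in the original ring, one wants to know whether such a shortcut always exists.

**Uniqueness and rationality:** Varchenko's (1976) procedure for plane curves can also run forever. Sergeant-Perthuis, Tsigaridas and Tsukahara (2026) make it effective, in order to compute learning coefficients. They show that the normalizing series is unique and rational, because a conjugate of one of its coefficients would be a second solution. They also show that a finite part suffices, because an infinite run follows an actual root of the polynomial, recognized by its multiplicity. We follow both steps for Hironaka's procedure. Each coordinate change is again rational by uniqueness. The limiting branch, however, can have a *singular* conjugate through the same point, and this is the only obstruction.

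**Our Contribution:** We give, to our knowledge, the first singularities in excellent regular local rings whose characteristic polyhedron is not attained in the ring (Theorem 3.1 and Section 4.2). We also prove a criterion for attainment (Theorem 2.6), and find all residue fields and dimensions for which attainment always holds (Theorem 2.8). In particular, it holds for all threefolds and fails for a fourfold.

**Notation.** We write $(R,\mathfrak m,k)$ for a regular local ring and $\hat R$ for its completion. It is a *G-ring* if $R\to\hat R$ has geometrically regular fibers, as is the case for excellent rings. An ideal of $\hat R$ is *extended* if it is generated by elements of $R$. We write $\mathfrak p^{(\nu)}$ for a symbolic power, $[e]=\{1,\dots,e\}$, and $u_S=(u_i)_{i\in S}$.

### 1.1 Background

**Admissible Triples.** Let $R$ be a regular local G-ring and $0\ne J\subseteq\mathfrak m$ an ideal. Let $u=(u_1,\dots,u_e)$ be part of a regular system of parameters. A *coordinate system* is a tuple $y=(y_1,\dots,y_r)$ that completes $u$ to such a system. The initial forms of the image of $J$ in $R/(u)$ generate a homogeneous ideal $I\subset k[Y_1,\dots,Y_r]$, which we call the *cone ideal*.

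For a field $E\supseteq k$, a vector $\lambda\in E^r$ *preserves* $I$ if $G(Y+\lambda)\in IE[Y]$ for all $G\in I$. These vectors form a vector space, since $I$ is homogeneous. We call $(R,J,u)$ *admissible* if it satisfies the usual hypotheses of Hironaka's theory:

- **(A1)** $u$ is a regular sequence on $R/J$.
- **(A2)** No nonzero vector of $k^r$ preserves $I$. In other words, the directrix of the cone is trivial.

**Near Points.** For an ideal $\mathfrak j$ of a regular local ring $(\mathcal O,\mathfrak n)$, put
$$\chi(\mathcal O,\mathfrak j)=(1-T)^{\dim\mathcal O}\sum_{n\ge0}\operatorname{length}\big((\mathfrak n^n+\mathfrak j)/(\mathfrak n^{n+1}+\mathfrak j)\big)\,T^n .$$
We order these series lexicographically, starting from the constant term. Let $\chi_I=\chi(k[Y]_{(Y)},I)$. Every closed point $\xi\in\mathbb P^{r-1}_k$ satisfies $\chi(\mathcal O_\xi,I)\le\chi_I$ (Appendix A). It is a *near point* if equality holds. For $I=(F)$, this means that $F$ has order $\deg F$ at $\xi$.

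### 1.2 Prior Work

Cossart and Piltant (2015) proved that completion is unnecessary when $J$ is principal and $r=1$. Cossart and Schober (2021) treated arbitrary ideals under any one of three hypotheses. These are that $R$ is Henselian, that the generators satisfy a polynomiality condition, or that the singularity satisfies a condition $(*)$. The last covers perfect residue fields, and residue characteristics that are large compared with the dimension. Their theorem leaves open whether the hypotheses can be dropped.

Our positive results use the strategy of these two papers: reduce to an empty polyhedron, then consider the Hilbert–Samuel stratum. We give full proofs because we need a weaker hypothesis. Near points outside the directrix were discovered by Hironaka (1970a,b). The dimension bound $2p-1$ for cones with such points, and the forms of Section 4.1, are due to Mizutani (1973). These cones are not themselves counterexamples, since their given coordinates already yield the empty polyhedron. The main new step is the construction of Section 3.

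## 2 Theoretical results

We state the results here with outlines of their proofs. Complete proofs are in Appendices A–D. All triples are admissible.

### 2.1 Preliminaries: Pairs and Polyhedra

**Definition 2.1 (Pair).** A *pair* $(f,y)$ consists of a coordinate system $y$ and elements $f_1,\dots,f_m\in J$ whose images in $R/(u)$ have initial forms $F_1,\dots,F_m$ minimally generating $I$. We put $\nu_i=\deg F_i$. A *formal pair* is a pair for $(\hat R,J\hat R,u)$.

Up to order, the tuples $f$ are Hironaka's $(u)$-standard bases.

**Definition 2.2 (Polyhedron of a pair).** Let $\Delta\subseteq\mathbb R^e_{\ge0}$ be closed, convex and stable under addition of $\mathbb R^e_{\ge0}$. Put
$$\mathfrak b_j=(u^A: A\in j\Delta\cap\mathbb N^e),\qquad \mathfrak a_\nu(\Delta;y)=(y)^\nu+\sum_{j=1}^{\nu}(y)^{\nu-j}\,\mathfrak b_j .$$
Then $\Delta(f;u;y)$ is the smallest such $\Delta$ with $f_i\in\mathfrak a_{\nu_i}(\Delta;y)$ for all $i$.

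Concretely, write $f_i$ as a finite irredundant sum of monomials $u^Ay^B$ with unit coefficients. The polyhedron is generated by the points $A/(\nu_i-|B|)$ with $|B|<\nu_i$. It never contains $0$. It is empty exactly when $f_i\in(y)^{\nu_i}$ for all $i$.

**Theorem 2.3 (Hironaka, 1967; see Cossart, Jannsen and Saito, 2020).** *There is a formal pair whose polyhedron is contained in that of every formal pair.*

We call such a pair *minimal*. Its polyhedron is the *characteristic polyhedron* $\Delta(J;u)$. It is *attained in $R$* if it is the polyhedron of a pair in $R$.

### 2.2 Main Results

**Definition 2.4 (Limit branches).** A subset $S\subseteq[e]$ is *essential* if every point of $\Delta(J;u)$ has a positive coordinate with index in $S$. Given a minimal formal pair $(\hat f,\hat y)$, the *limit branch* of an essential set $S$ is the prime ideal $\mathfrak P_S=(\hat y,u_S)\subset\hat R$.

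If the polyhedron is empty, then $S=\emptyset$ is essential and $\mathfrak P_\emptyset=(\hat y)$.

**Proposition 2.5.** *The limit branches do not depend on the minimal formal pair.*

**Theorem 2.6.** *The polyhedron $\Delta(J;u)$ is attained in $R$ if and only if every limit branch is extended.*

*Proof sketch.* Fix a facet. Once the corresponding limit branch is defined over $R$, finitely many translations reach that facet. Each translation is unique, even after separable field extension, so its coefficients come from $R$. See Appendix C.2.

**Theorem 2.7.** *If the cone ideal has no near point, then $\Delta(J;u)$ is attained in $R$.*

*Proof sketch.* Modulo $u_S$, the limit branch contains the whole locus where $\chi$ is maximal. It therefore has no other conjugate. See Appendix C.3.

Theorem 3.1 below is a converse. Together they give the main result, proved in Appendix C.4.

**Theorem 2.8.** *Let $k$ be a field and $d\ge0$ an integer. The following are equivalent.*

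1. *For every admissible triple with residue field $k$ and $\dim R/J=d$, the characteristic polyhedron is attained in $R$.*
2. *Either $k$ has characteristic zero, or it has characteristic $p>0$ and satisfies $[k:k^p]\le p$ or $d\le2p-1$.*

*When (2) fails, there is a counterexample with $J$ principal and $R$ the local ring of $\mathbb A_k^{d+1}$ at the origin.*

Statement (1) includes rings of mixed characteristic.

## 3 A construction of singularities that require completion

**Theorem 3.1.** *Let $I\subset k[Y_1,\dots,Y_r]$ be generated by a regular sequence of forms. Suppose that $I$ satisfies (A2) and has a near point. Let $R=k[u,y_1,\dots,y_r]_{(u,y)}$, with a single variable $u$. Then there is an admissible triple $(R,J,u)$ with cone ideal $I$ whose characteristic polyhedron is empty and is not attained in $R$.*

*Proof sketch.* We build an irreducible curve with two formal branches at the origin. One is smooth and tangent to the $u$-axis. The other approximates the cone over the near point. We then choose equations with the prescribed initial forms and with constant order along the curve. The smooth branch is the limit branch, and it cannot be separated from the other branch over $R$. See Appendix D.

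Thus, for a complete intersection cone ideal, attainment holds for all triples with that cone ideal if and only if there is no near point.

## 4 Application to hypersurfaces

### 4.1 Forms with a Near Point

Suppose that $[k:k^p]\ge p^2$, and choose $a,b\in k$ with $[k^p(a,b):k^p]=p^2$. Consider the form in $2p$ variables
$$F=\sum_{i=0}^{p-1}\sum_{j=0}^{1}a^ib^j\,Y_{ij}^p. \tag{1}$$
Its coefficients are linearly independent over $k^p$. Hence it has no nontrivial zero over $k$, and (A2) holds.

Let $\xi$ be the closed point with coordinates $\xi_{ij}=(a^{1/p})^{p-1-i}(-b^{1/p})^{1-j}$. On the chart $Y_{p-1,1}=1$, put $X=Y_{p-2,1}$ and $W=-Y_{p-1,0}$. The functions
$$X^p-a,\qquad b-W^p,\qquad Z_{ij}=Y_{ij}-X^{p-1-i}(-W)^{1-j}$$
vanish at $\xi$, and
$$F=(X^p-a)^{p-1}(b-W^p)+\sum_{i,j}a^ib^jZ_{ij}^p .$$
So $\xi$ is a near point, and Theorem 3.1 gives a hypersurface counterexample of dimension $2p$.

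### 4.2 Example

Let $k=\mathbb F_2(a,b)$ and let $R$ be the local ring of $k[u,x,y,z,w]$ at the origin. Put $P=y^2+bu^2$, $Q=z^2+au^2$, and
$$\begin{aligned}f={}&(x+xy+buz)^2+a(y+P)^2+b(z+Q)^2+ab(w+u^2)^2\\&+z(y+uy+P)^2+y(z+uz+Q)^2+(ay+bz)w^2+u^2yz .\end{aligned}$$
The initial form is $x^2+ay^2+bz^2+abw^2$, so $(R,(f),u)$ is admissible.

**Proposition 4.1.** *The polyhedron $\Delta((f);u)$ is empty and is not attained in $R$.*

*Proof.* Let $K=k(t,\alpha,\beta)$ be the function field defined by
$$s(\alpha^2+a)=t\alpha,\qquad s(\beta^2+b)=t\beta,\qquad s=1+t .$$
This is the field of Lemma D.1 with $N=1$. It has a $k$-rational place $v_1$ with uniformizer $s$, at which $\alpha=\beta=0$. It has a place $v_2$ at which $t=0$ and $\alpha,\beta$ are finite. Let $\mathfrak p$ be the kernel of the map $R\to K$ given by
$$(u,x,y,z,w)\mapsto ts\cdot(1,\ \alpha\beta,\ \beta,\ \alpha,\ s).$$
Both places dominate $R/\mathfrak p$.

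We first show that $f\in\mathfrak p^{(2)}$. In $R_{\mathfrak p}$, write $s=w/u$, $\tilde a=a+z/s^2$ and $\tilde b=b+y/s^2$. The images of $\tilde a$ and $\tilde b$ in $K$ are $\alpha^2$ and $\beta^2$. Hence $g=x^2+\tilde ay^2+\tilde bz^2+\tilde a\tilde bu^2$ satisfies
$$u^2g=(ux+yz)^2+(z^2+\tilde au^2)(y^2+\tilde bu^2)\in\mathfrak p^2R_{\mathfrak p}.$$
Expanding the definition of $g$ gives
$$s^4g=(s^2x)^2+a(s^2y)^2+b(s^2z)^2+ab(s^2u)^2+z(sy)^2+y(sz)^2+(ay+bz)w^2+u^2yz .$$
In $K$ we have $P=t^2y$, $Q=t^2z$, $xy+buz=\alpha P=t^2x$ and $s=s^2+u$. Therefore, modulo $\mathfrak p$,
$$s^2x\equiv x+xy+buz,\quad s^2y\equiv y+P,\quad s^2z\equiv z+Q,\quad s^2u\equiv w+u^2,$$
$$sy\equiv y+uy+P,\qquad sz\equiv z+uz+Q .$$
In characteristic two, elements congruent modulo $\mathfrak p$ have squares congruent modulo $\mathfrak p^2$. Thus $f\equiv s^4g\equiv0$ modulo $\mathfrak p^2R_{\mathfrak p}$.

Expansion at $v_1$ gives a surjection $\hat R\to k[[u]]$. Its kernel $\mathfrak q$ is generated by a coordinate system and contracts to $\mathfrak p$. So $f\in\mathfrak q^{(2)}=\mathfrak q^2$, the characteristic polyhedron is empty, and $\mathfrak P_\emptyset=\mathfrak q$.

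If the polyhedron were attained, $\mathfrak q$ would be extended, by Proposition 2.5. Then $R/\mathfrak p$ would be a discrete valuation ring with uniformizer $u$, and would contain $w/u$. This function vanishes at $v_1$ and equals $1$ at $v_2$. That is impossible, since both places dominate $R/\mathfrak p$. ∎

## 5 Discussion

**The role of uniqueness:** In the planar algorithm, the root being followed accounts for more than half the degree of its facet polynomial, which excludes conjugates (Sergeant-Perthuis et al., 2026, Appendix F). Proposition 2.5 only gives uniqueness among regular branches. A near point is what allows a singular conjugate.

**Consequences for resolution:** Since $2p-1\ge3$, algebraic coordinates suffice up to dimension three in every characteristic. In higher dimensions, a general argument must allow an extension of the local ring or use a non-minimal polyhedron. Assuming a perfect *ground* field does not avoid this: the ring of Section 4.2 is a local ring of $\mathbb A^7_{\mathbb F_2}$ at a non-closed point.

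**Remaining questions:** Our counterexamples contain a field, and we do not construct one in mixed characteristic. We also do not decide whether Theorem 3.1 extends to cones that are not complete intersections.

## A Hilbert Series and Near Points

We use three standard facts (Bennett, 1970; Cossart, Jannsen and Saito, 2020).

- **(H1)** If $\mathcal O$ is excellent, then $\chi(\mathcal O_{\mathfrak q},\mathfrak j)\le\chi(\mathcal O,\mathfrak j)$ for every prime $\mathfrak q$.
- **(H2)** If $\mathcal O'$ is a regular quotient of $\mathcal O$, then $\chi(\mathcal O,\mathfrak j)\le\chi(\mathcal O',\mathfrak j\mathcal O')$.
- **(H3)** A flat local homomorphism with regular closed fiber preserves $\chi$.

For a closed point $\xi\in\mathbb P^{r-1}_k$, let $\mathcal U(\xi)\subset k[Y]$ be the algebra spanned by the forms whose order at $\xi$ equals their degree. An *additive form* is a form $\sum c_jY_j^q$ with $q$ a power of $p$. In characteristic zero we require $q=1$.

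**Theorem A.1 (Hironaka, 1970a,b; Mizutani, 1973).**

1. *The algebra $\mathcal U(\xi)$ is generated by additive forms.*
2. *If $\xi$ is a near point of $I$, then $I$ is generated by forms in $\mathcal U(\xi)$.*
3. *If $\mathcal U(\xi)$ is not generated by linear forms, then $\dim k[Y]/\mathcal U(\xi)_+k[Y]\ge2p-1$.*

**Corollary A.2.** *Suppose that $I$ satisfies (A2) and has a near point. Then $k$ has characteristic $p>0$, $\dim k[Y]/I\ge2p-1$, and $[k:k^p]\ge p^2$.*

*Proof.* Let $\xi$ be a near point. The linear forms in $\mathcal U(\xi)$ vanish at $\xi$, so they have a common nonzero zero $\lambda\in k^r$. If they generated $\mathcal U(\xi)$, then $\lambda$ would preserve $I$ by (2). So they do not, and Theorem A.1 gives the first two assertions.

For the third, suppose that $[k:k^p]\le p$. We show that every additive form $G\in\mathcal U(\xi)$, of degree $q$, is a polynomial in linear forms vanishing at $\xi$. This contradicts the previous paragraph.

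If $k$ is perfect, $G$ is the $q$-th power of a linear form, and we are done. Otherwise choose $a\notin k^p$. Then $1,a,\dots,a^{q-1}$ is a basis of $k$ over $k^q$, so $G=\sum_{i<q}a^i\ell_i^q$ with $\ell_i$ linear. Consider the homomorphism $\mathcal O_\xi\to\mathcal O_\xi[T]/(T^q)$ that fixes $k^q$ and the affine coordinates and sends $a$ to $a+T$. It maps $\mathfrak m_\xi$ into $(\mathfrak m_\xi,T)$, hence $\mathfrak m_\xi^q$ into the ideal generated by $\mathfrak m_\xi$. Therefore $\sum_i(a+T)^i\ell_i(\xi)^q=0$ in $k(\xi)[T]/(T^q)$, and every $\ell_i$ vanishes at $\xi$. ∎

## B Initial Ideals and Translations

Let $L$ be a linear form on $\mathbb R^e$ with nonnegative coefficients and support $S$, possibly empty. Let $\gamma>0$. Give $u^Ay^B$ the weight $L(A)+\gamma|B|$. Let $\mathcal F_\delta$ and $\mathcal F_{>\delta}$ be the ideals generated by the monomials of weight $\ge\delta$ and $>\delta$. The weights form a discrete set. Since $(u_S,y)$ is a regular sequence,
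$$\operatorname{gr}R=D[U_S,Y],\qquad D=R/(u_S,y).$$
We write $\operatorname{in}(J)$ for the initial ideal of $J$ in this ring.

**Lemma B.1.** *Let $R$ be complete. Let $(f,y)$ be a pair with $f_i\in(y)^{\nu_i}+\mathcal F_{>\gamma\nu_i}$ for all $i$. Let $\tilde I\subset D[Y]$ be generated by the classes of the $f_i$ in weight $\gamma\nu_i$. Then $\operatorname{in}(J)=\tilde I\,D[U_S,Y]$. Each graded piece of $D[Y]/\tilde I$ is free over $D$, and $\tilde I$ reduces to $I$ over $k$.*

*Proof.* The class of $f_i$ reduces to $F_i$, which gives the last assertion. Choose monomials $Y^B$, $B\in\mathcal B$, forming a basis of $k[Y]/I$. By Nakayama's lemma they generate $D[Y]/\tilde I$ over $D$. So the monomials $U_S^AY^B$ with $B\in\mathcal B$ generate $D[U_S,Y]/(\tilde I)$ and its quotient $\operatorname{gr}(R/J)$. It suffices to show that they are independent in this quotient.

Fix representatives of $k$ in $R$, including $0$. Lift each element of $D$ to a series in the $u_i$, $i\notin S$, with coefficients among these representatives. A nontrivial relation of weight $\delta$ then lifts to an element of $J+\mathcal F_{>\delta}$. Using our generators, correct this element in each higher weight in turn. Since $J$ is closed, the limit is an element
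$$\sum_{A\in\mathbb N^e,\ B\in\mathcal B}c_{AB}\,u^Ay^B\in J$$
whose coefficients are representatives, not all zero.

Choose $A$ with $|A|$ minimal such that some $c_{AB}\ne0$. By (A1), the $(u)$-adic graded ring of $R/J$ is a polynomial ring over $R/(J+(u))$. Hence $\sum_Bc_{AB}y^B\in J+(u)$. Its initial form is a nonzero combination of the $Y^B$, $B\in\mathcal B$, that lies in $I$. This is a contradiction. ∎

**Lemma B.2.** *Let $I_0\subset K[Y]$ be a homogeneous ideal preserved by no nonzero vector of $K^r$. The same holds over every separable extension $E/K$, algebraic or not.*

*Proof.* The vectors preserving $I_0$ are defined by polynomial equations over $K$. Suppose that $0\ne\lambda\in E^r$ is one of them. The algebra $K[\lambda]$ is geometrically reduced, so its $K^{\rm sep}$-points are dense. Some nonzero vector over $K^{\rm sep}$ therefore preserves $I_0$. Such vectors form a Galois-stable vector space, which has a basis over $K$. This contradicts the hypothesis. ∎

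**Lemma B.3 (Rationality of a translation).** *Let $D$ be a regular local G-ring with residue field $k$. Let $\tilde I\subset\hat D[Y]$ be a homogeneous ideal with $\hat D$-free quotient, whose reduction over $k$ satisfies (A2). Let $\Lambda\in\hat D[U]^r$ with $\Lambda(0)=0$. If the ideal generated by $\tilde I(Z-\Lambda(U))$ is extended from $D[U,Z]$, then $\Lambda\in D[U]^r$.*

*Proof.* Let $K\subset\hat K$ be the fraction fields of $D$ and $\hat D$. This extension is separable, because $D$ is a G-ring. Setting $U=0$ shows that $\tilde I\hat K[Y]=I_0\hat K[Y]$ for a homogeneous ideal $I_0\subset K[Y]$.

We claim that no nonzero $\lambda\in\hat K^r$ preserves $I_0$. Let $V$ be the valuation ring of the lexicographic valuation attached to a regular system of parameters of $\hat D$. It dominates $\hat D$ and has residue field $k$. Scale $\lambda$ so that it lies in $V^r$ with nonzero reduction. Freeness gives $\tilde IV[Y]=\tilde I\hat K[Y]\cap V[Y]$. So $\lambda$ preserves $\tilde IV[Y]$, and its reduction contradicts (A2).

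The $K$-algebra $\hat K\otimes_K\hat K$ is geometrically reduced. Let $E$ be its localization at a minimal prime. This is a field separable over $K$, with two $K$-embeddings $\iota_1,\iota_2:\hat K\to E$. By hypothesis, $I_0(Z-\iota_1\Lambda)$ and $I_0(Z-\iota_2\Lambda)$ generate the same ideal of $E[U,Z]$. So $\iota_1\Lambda-\iota_2\Lambda\in E(U)^r$ preserves $I_0$, and it vanishes by Lemma B.2.

This holds for every minimal prime. Each coefficient $c$ of $\Lambda$ thus satisfies $c\otimes1=1\otimes c$, and so lies in $K$. Finally, $K\cap\hat D=D$ by faithful flatness. ∎

## C Deferred Proofs of Main Results

We use two remarks throughout.

First, for any $S\subseteq[e]$, reduction modulo $u_S$ gives an admissible triple with the same cone ideal. If $S$ is essential, a minimal formal pair reduces to one with empty polyhedron.

Second, let $y,z$ be coordinate systems with $z_j\in(y)+\mathfrak b$ for all $j$, where $\mathfrak b\subseteq(u)$. Then $z=My+b$, with $b_j\in\mathfrak b$, and reduction modulo $(u)$ shows that $M$ is invertible. Hence $(z)+\mathfrak b=(y)+\mathfrak b$. Replacing $y$ by $My$ changes no polyhedron, so we may assume that $z=y+b$.

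### C.1 Proof of Proposition 2.5

After reducing modulo $u_S$, we must show that two formal pairs $(f,y)$ and $(g,z)$ with empty polyhedra satisfy $(y)=(z)$.

Suppose not. By Krull's intersection theorem there is a largest $n\ge1$ with $(z)\subseteq(y)+(u)^n$. Write $z=y+b$ with $b_j\in(u)^n$. By maximality, the class $\Lambda\in k[U]^r$ of $b$ in degree $n$ is nonzero.

Take $L(A)=|A|$ and $\gamma=n$. The two coordinate systems define the same filtration, and $Z=Y+\Lambda(U)$ in its graded ring. By Lemma B.1, both $I(Y)$ and $I(Z)$ generate $\operatorname{in}(J\hat R)$. So $\Lambda$ preserves $I$ over $k(U)$, contrary to Lemma B.2. ∎

### C.2 Proof of Theorem 2.6

If a pair in $R$ is minimal, Proposition 2.5 shows that all limit branches are extended.

Conversely, assume that they are extended. Let $(\hat f,\hat y)$ be minimal and put $\Delta=\Delta(J;u)$. We claim that $(\hat y)+\mathfrak b_1$ is extended. If $\Delta$ is empty, this ideal is $\mathfrak P_\emptyset$. Otherwise $\Delta$ is cut out of the orthant by finitely many inequalities $L\ge1$, where each $L$ has nonnegative coefficients.

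*Step 1: one inequality.* Fix such an $L$. Its support $S$ is essential. Put $\mathfrak c_\gamma=(u^A:L(A)\ge\gamma)$. We construct coordinate systems $z$ in $R$ with
$$z_j\in(\hat y)+\mathfrak c_\gamma\quad\text{for all }j, \tag{2}$$
as $\gamma$ runs through the positive values of $L$ on $\mathbb N^e$, up to the first one that is at least $1$. There are finitely many such values.

For the smallest value, $\mathfrak c_\gamma=(u_S)$. Since $\mathfrak P_S$ is extended, we can take $z_j\in\mathfrak P_S\cap R$ with $z_j\equiv\hat y_j$ modulo $\mathfrak m^2\hat R$.

Suppose that (2) holds for a value $\gamma<1$, and write $z=\hat y+b$ with $b_j\in\mathfrak c_\gamma$. The systems $z$ and $\hat y$ define the same filtration with weights $(L,\gamma)$. Put $D=R/(u_S,z)$. In $\operatorname{gr}\hat R=\hat D[U_S,Z]$, the class of $\hat y$ is $Z-\Lambda(U_S)$, with $\Lambda$ homogeneous of weight $\gamma$.

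A generator $u^A\hat y^B$ of $\mathfrak a_\nu(\Delta;\hat y)$ with $|B|<\nu$ has weight at least $\nu-|B|+\gamma|B|$, which exceeds $\gamma\nu$. Lemma B.1 therefore applies, and $\operatorname{in}(J\hat R)$ is generated by $\tilde I(Z-\Lambda)$. By flatness, this ideal is also generated by $\operatorname{in}(J)\subset D[U_S,Z]$. Lemma B.3 gives $\Lambda\in D[U_S]^r$.

Lift the coefficients of $\Lambda$ to $R$ and put $z'=z-\Lambda(u_S)$. Then $z'_j-\hat y_j\in\mathcal F_{>\gamma}$. So $z'$ satisfies (2) for the next value of $L$. At the end of the induction, $(\hat y)+\mathfrak c_1=(z)+\mathfrak c_1$ is extended.

*Step 2: all inequalities.* The ideal $(\hat y)+\mathfrak b_1$ is the intersection of the ideals $(\hat y)+\mathfrak c_1$ over the forms $L$, as all these ideals are monomial in $(u,\hat y)$. By flatness, a finite intersection of extended ideals is extended. This proves the claim.

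*Step 3: generators.* By the claim, we can choose $z_j\in R\cap((\hat y)+\mathfrak b_1)$ with $z_j\equiv\hat y_j$ modulo $\mathfrak m^2\hat R$. Then $\hat y_j\in(z)+\mathfrak b_1$. Convexity gives $\mathfrak b_i\mathfrak b_j\subseteq\mathfrak b_{i+j}$, so $\mathfrak a_\nu(\Delta;\hat y)\subseteq\mathfrak a_\nu(\Delta;z)\hat R$. By flatness,
$$\hat f_i\in\big(J\cap\mathfrak a_{\nu_i}(\Delta;z)\big)\hat R .$$
Choose $g_i\in J\cap\mathfrak a_{\nu_i}(\Delta;z)$ congruent to $\hat f_i$ modulo $\mathfrak m^{\nu_i+1}\hat R$. Then $(g,z)$ is a pair in $R$ with polyhedron contained in $\Delta$. By minimality, the two polyhedra are equal. ∎

### C.3 Proof of Theorem 2.7

By Theorem 2.6 and reduction modulo $u_S$, it suffices to take a formal pair $(\hat f,\hat y)$ with empty polyhedron and to show that $\mathfrak P=(\hat y)$ is extended. Lemma B.1, with $L=0$, gives $\chi(\hat R_{\mathfrak P},J)=\chi_I$.

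Let $\mathfrak q$ be a prime of $\hat R$ that does not contain $\mathfrak P$. View it as a point of the blow-up $X$ of $\operatorname{Spec}\hat R$ along $\mathfrak P$. The scheme $X$ is regular and excellent. By properness, $\mathfrak q$ specializes to a closed point $\xi$ of the closed fiber $\mathbb P^{r-1}_k$.

Suppose that $\xi$ lies in the $j$-th chart, and let $J_1$ be generated by the $\hat f_i/\hat y_j^{\nu_i}$. This ideal agrees with $J$ at $\mathfrak q$, and restricts on the closed fiber to the ideal defined by $I$. Since $\xi$ is not a near point, (H1) and (H2) give
$$\chi(\hat R_{\mathfrak q},J)\le\chi(\mathcal O_{X,\xi},J_1)\le\chi(\mathcal O_{\mathbb P^{r-1},\xi},I)<\chi_I .$$

Put $\mathfrak p=\mathfrak P\cap R$. By (H3), $\chi$ takes the same value $\chi_I$ at all primes of $\hat R$ over $\mathfrak p$. In particular, every minimal prime of $\mathfrak p\hat R$ contains $\mathfrak P$. The ideal $\mathfrak p\hat R$ is radical because $R$ is a G-ring. Hence $\mathfrak p\hat R=\mathfrak P$. ∎

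### C.4 Proof of Theorem 2.8

Assume (2). If $e=0$, every pair has empty polyhedron and there is nothing to prove. If $e\ge1$, then (A1) gives $\dim k[Y]/I=d-e\le d-1$. By Corollary A.2 there is no near point, and Theorem 2.7 applies.

If (2) fails, apply Theorem 3.1 to the form (1). This gives a hypersurface counterexample of dimension $2p$. For $d>2p$, append $d-2p$ new variables to $u$ and keep the same equation. The characteristic polyhedron remains empty. A pair attaining it would reduce, modulo the new variables, to a pair with empty polyhedron in the original ring, and no such pair exists. ∎

## D Deferred Proofs of Section 3

**Lemma D.1.** *Let $k'/k$ be a finite extension and let $N\ge1$. There is a function field $K/k$ in one variable with distinct discrete valuation rings $\mathcal O_1,\mathcal O_2$ with the following properties. The residue field of $\mathcal O_1$ is $k$. For a uniformizer $t$ of $\mathcal O_2$, we have $\mathcal O_2/(t^N)=k'[t]/(t^N)$ as $k$-algebras.*

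*Proof.* Write $k'=k[x_1,\dots,x_l]/(g_1,\dots,g_l)$, where $g_i\in k[x_1,\dots,x_i]$ is monic in $x_i$ of degree at least two. Put
$$B=k[t,x_1,\dots,x_l]\big/\big((1-t^N)g_i+t^Nx_i:\ 1\le i\le l\big).$$
The ring $\mathcal O_2=B\otimes_{k[t]}k[t]_{(t)}$ is finite and free over $k[t]_{(t)}$, and its quotient by $t$ is the field $k'$. So it is a discrete valuation ring with uniformizer $t$, and it has the required quotient by $t^N$. Its fraction field is $K=B\otimes_{k[t]}k(t)$.

At the point $t=1$, $x=0$, the Jacobian matrix with respect to $x$ is the identity. The local ring $\mathcal O_1$ there is a discrete valuation ring with uniformizer $t-1$ and residue field $k$. Its fraction field is a localization of $K$, and hence equals $K$. ∎

### D.1 Proof of Theorem 3.1

Let $\xi=(\xi_1:\dots:\xi_r)$ be a near point, with $\xi_r=1$ after reordering, and put $k'=k(\xi)$. By Theorem A.1(2), we can choose minimal generators $F_1,\dots,F_m$ of $I$ such that $F_i$ has order $\nu_i=\deg F_i$ at $\xi$. For $m=1$ this is just the definition of a near point. The $F_i$ form a regular sequence. If $\mathfrak p_0\subset k[Y]$ is the homogeneous prime of $\xi$, then
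$$Y_r^{\,l}F_i\in\mathfrak p_0^{\nu_i}\quad\text{for large }l. \tag{3}$$
Choose $N\ge2$ such that evaluation at $\xi$ maps the forms of degree $n$ onto $k'$ for every $n\ge N$. Take $K,\mathcal O_1,\mathcal O_2$ from Lemma D.1, with valuations $v_1,v_2$.

*Step 1: the curve.* By weak approximation, choose $\bar u\in K$ with $v_1(\bar u)=1$ and $v_2(\bar u)\ge N$. Then choose $\bar y_j\in K$ with
$$v_1(\bar y_j)\ge2,\qquad \bar y_j\equiv\xi_jt\pmod{t^N\mathcal O_2},$$
and with $\bar y_r$ a unit at all other zeros of $\bar u$. These elements define a map $R\to K$. Let $\mathfrak p$ be its kernel.

The only places of $K$ that dominate the one-dimensional local domain $R/\mathfrak p$ are $v_1$ and $v_2$. Its integral closure in $K$ is therefore $\mathcal O_1\cap\mathcal O_2$, and is finite over it. Completing gives a finite injection
$$\hat R/\mathfrak p\hat R\hookrightarrow\hat{\mathcal O}_1\times\hat{\mathcal O}_2 .$$
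Let $\varphi_i:\hat R\to\hat{\mathcal O}_i$ be the two resulting maps and $\mathfrak q_i$ their kernels. Then $\mathfrak p\hat R=\mathfrak q_1\cap\mathfrak q_2$. Each $\mathfrak q_i$ has dimension one and contracts to $\mathfrak p$.

Since $\hat{\mathcal O}_1=k[[\bar u]]$, we have $\mathfrak q_1=(\hat y)$, where $\hat y_j=y_j-\psi_j(u)$ and $\psi_j\in u^2k[[u]]$. Also $\varphi_2(\hat y_j)\equiv\xi_jt$ modulo $t^N$. In particular $\hat y_r\notin\mathfrak q_2$, so $\mathfrak q_1\ne\mathfrak q_2$.

By flat base change (Matsumura, 1986, Theorem 23.2), the associated primes of $\mathfrak p^{(\nu)}\hat R$ are $\mathfrak q_1$ and $\mathfrak q_2$. Localizing at each gives
$$\mathfrak p^{(\nu)}\hat R=(\hat y)^\nu\cap\mathfrak q_2^{(\nu)}. \tag{4}$$

*Step 2: formal equations.* Every field is formally smooth over its prime field (Matsumura, 1986, §26). So the map $k'\to\mathcal O_2/(t^N)$ lifts to $\hat{\mathcal O}_2$, and we may identify $\hat{\mathcal O}_2$ with $k'[[t]]$. This identification need not be $k$-linear, but it is $k$-linear modulo $t^N$.

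Let $W=k[[\hat y]]\subset\hat R$, with maximal ideal $\mathfrak n$. Define $\varphi_0:W\to k'[[t]]$ by the inclusion $k\subset k'$ and by $\hat y_j\mapsto\xi_jt$. Then $\varphi_0\equiv\varphi_2$ modulo $t^N$ on $W$. By the choice of $N$ and completeness, $\varphi_2(\mathfrak n^N)=t^Nk'[[t]]$.

For each $g\in W$ there is therefore an element $g'\in g+\mathfrak n^N$ with $\varphi_2(g')=\varphi_0(g)$. It is unique modulo $\mathfrak c=\mathfrak n^N\cap\mathfrak q_2$. Hence $g\mapsto g'$ is a local ring homomorphism $W\to W/\mathfrak c$. Lift it on $k$ by formal smoothness, and lift the images of the variables arbitrarily. We obtain a local homomorphism $\sigma:W\to W$ with
$$\varphi_2\circ\sigma=\varphi_0,\qquad \sigma\equiv\mathrm{id}\pmod{\mathfrak n^N}.$$

Put $\hat f_i=\sigma(F_i(\hat y))$. Since $N\ge2$, this element lies in $(\hat y)^{\nu_i}$ and has initial form $F_i$. The map $\sigma$ sends $\mathfrak p_0(\hat y)$ into $\mathfrak q_2$, and $\sigma(\hat y_r)\notin\mathfrak q_2$. Thus (3) gives $\hat f_i\in\mathfrak q_2^{(\nu_i)}$.

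*Step 3: algebraic equations.* By (4), $\hat f_i\in\mathfrak p^{(\nu_i)}\hat R$. Choose $f_i\in\mathfrak p^{(\nu_i)}$ congruent to $\hat f_i$ modulo $\mathfrak m^{\nu_i+1}\hat R$, and put $J=(f_1,\dots,f_m)$.

The initial forms $F_1,\dots,F_m,U$ of $f_1,\dots,f_m,u$ are a regular sequence. Hence (A1) holds and the cone ideal is $I$. By (4) again, $f_i\in(\hat y)^{\nu_i}$. So $\Delta(J;u)$ is empty and $\mathfrak P_\emptyset=\mathfrak q_1$.

If $\mathfrak q_1$ were extended, it would equal $\mathfrak p\hat R$ and be contained in $\mathfrak q_2$. This is false, since $\hat y_r\notin\mathfrak q_2$. By Theorem 2.6, the characteristic polyhedron is not attained in $R$. ∎
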